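# ReCAB from One Beta Integral: A Short Proof of the Analytic Bound on the Gumbel-Softmax Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with Gumbel-softmax latent variables requires the Kullback-Leibler divergence (KLD) between two relaxed categorical distributions. Oh, Um and Kang bounded this divergence from above by a closed-form expression, the relaxed categorical analytic bound (ReCAB). Their proof evaluates three expectations, under Gumbel, gamma and Weibull laws. In this work, we prove the same bound, for all logits and temperatures, from one elementary integral. The argument shows that ReCAB contains an infinite series of positive terms, of which only the first $n-1$ are needed for $n$ categories. It therefore also gives a strictly smaller bound, which contains no special function and vanishes when the two distributions coincide.

## 1 Introduction

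The relaxed categorical distribution, also called Gumbel-softmax or Concrete, was introduced by Jang et al. [1] and Maddison et al. [2] so that models with discrete latent variables could be trained by back-propagation. In a variational autoencoder, the training objective then contains the KLD between two such distributions. This term is commonly estimated by sampling or replaced by a categorical KLD. The first option is noisy, and the second need not give a lower bound on the evidence [2]. Paulus et al. [3] retain a valid bound by measuring the divergence between the perturbed logits, before the softmax is applied.

Oh, Um and Kang [4] worked with the relaxed densities directly and obtained the upper bound ReCAB. They expand the KLD in the Gumbel noise, apply Jensen's inequality to one term, and evaluate the three remaining expectations separately. Theirs is the only earlier proof of this bound that we know of.

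In this work, we normalize the noise before taking any expectation. The normalized noise is uniform on the simplex, a description of the relaxed categorical distribution emphasized by Chow [5, 6]. In these coordinates, the moments of a single beta variable are all that must be computed. The resulting bound is a finite sum, and ReCAB is the same sum continued to infinity.

Section 2 fixes the notation and states the bound. Section 3 gives the proof and compares it with earlier arguments. Section 4 records some consequences, and Section 5 concludes.

## 2 Preliminaries

We recall the two published formulas on which the proof relies: the relaxed categorical density and the Weierstrass product for the Gamma function. No result of [4] is assumed.

### 2.1 Relaxed categorical distribution

Let $n\ge2$, $\alpha\in(0,\infty)^n$ and $\lambda>0$. Let $h_1,\dots,h_n$ be independent exponential variables of mean one, so that $g_k=-\log h_k$ is standard Gumbel noise. A sample from $q=\mathrm{RelaxedCategorical}(\alpha,\lambda)$ is the probability vector $z$ with

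$$
z_k\propto(\alpha_k/h_k)^{1/\lambda}, \tag{1}
$$

where $\propto$ denotes equality up to a factor that does not depend on $k$. Its density on the open simplex is [1, 2]

$$
q(z)=(n-1)!\,\lambda^{n-1}\prod_{k=1}^n\frac{u_k}{z_k},
\qquad
u_k=\frac{\alpha_kz_k^{-\lambda}}{\sum_i\alpha_iz_i^{-\lambda}}. \tag{2}
$$

We take $q$ as the posterior and $p=\mathrm{RelaxedCategorical}(a,l)$ as the prior, with arbitrary $a\in(0,\infty)^n$ and $l>0$. All expectations are taken under $q$.

### 2.2 The analytic bound

Put

$$
r=\frac l\lambda,\qquad
w=\operatorname{softmax}(\log a-r\log\alpha),\qquad
H=\sum_{j=1}^{n-1}\frac1j,
$$

$$
L=-(n-1)\log r-\sum_{k=1}^n\log w_k-nH .
$$

In this notation, the main result of Oh et al. [4, Eq. (8)] reads

$$
D_{KL}(q\,\|\,p)\ \le\ D_{ReCAB}:=L+n\big(\gamma r+\log\Gamma(1+r)\big), \tag{3}
$$

where $\gamma$ is Euler's constant. Taking logarithms in the Weierstrass product $\Gamma(1+r)=e^{-\gamma r}\prod_{j\ge1}e^{r/j}(1+r/j)^{-1}$ [7, Eq. 5.8.2], we can write the right-hand side as

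$$
D_{ReCAB}=L+n\sum_{j=1}^{\infty}\delta_j,
\qquad
\delta_j=\frac rj-\log\Big(1+\frac rj\Big)>0. \tag{4}
$$

## 3 ReCAB from One Beta Integral

### 3.1 Derivation

We express the likelihood ratio through the vector $u$ of Eq. (2), compute the moments of one coordinate, and use the concavity of the logarithm.

**Likelihood ratio.** Since $a_kz_k^{-l}=a_k\alpha_k^{-r}(\alpha_kz_k^{-\lambda})^r\propto w_ku_k^r$, the prior density is Eq. (2) with $l^{n-1}$ in place of $\lambda^{n-1}$ and $w_ku_k^r/Y$ in place of $u_k$, where $Y=\sum_kw_ku_k^r$. Hence

$$
\frac{q(z)}{p(z)}=\frac{Y^n}{r^{n-1}}\prod_{k=1}^n\frac{u_k^{1-r}}{w_k}. \tag{5}
$$

**Moments.** By Eq. (1), $u_k=h_k/\sum_ih_i$. For $0<t<1$ and $c=t/(1-t)$, conditioning on the $h_i$ with $i\ne k$ gives

$$
P(u_k>t)=P\Big(h_k>c\sum_{i\ne k}h_i\Big)=\prod_{i\ne k}\mathbb E\big[e^{-ch_i}\big]=(1+c)^{-(n-1)}=(1-t)^{n-1}.
$$

For $s>-1$, integrating by parts $n-2$ times therefore yields

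$$
\mathbb E[u_k^s]=(n-1)\int_0^1t^s(1-t)^{n-2}\,dt=\prod_{j=1}^{n-1}\Big(1+\frac sj\Big)^{-1}. \tag{6}
$$

This is the moment generating function of $\log u_k$. It is finite near $s=0$, and its derivative there is $\mathbb E[\log u_k]=-H$.

**Resulting bound.** The weights $w_k$ sum to one, so concavity of the logarithm and Eq. (6) give

$$
-rH=\mathbb E\Big[\sum_kw_k\log u_k^r\Big]\ \le\ \mathbb E[\log Y]\ \le\ \log\mathbb E[Y]=-\sum_{j=1}^{n-1}\log\Big(1+\frac rj\Big). \tag{7}
$$

The expected logarithm of Eq. (5) is

$$
D_{KL}(q\,\|\,p)=L+n\big(rH+\mathbb E[\log Y]\big). \tag{8}
$$

Inserting Eq. (7), we obtain

$$
\boxed{\,L\ \le\ D_{KL}(q\,\|\,p)\ \le\ L+n\sum_{j=1}^{n-1}\delta_j\ <\ L+n\sum_{j=1}^{\infty}\delta_j=D_{ReCAB}.\,} \tag{9}
$$

This proves Eq. (3) for all logits and temperatures. It also proves the lower bound $L$, which Oh et al. derive separately in their supplement. ∎

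### 3.2 Comparison with earlier approaches

The proof above shares two ingredients with that of Oh et al.: the density (2), and the idea of applying Jensen's inequality to the logarithm of a weighted sum. They apply it to $\sum_kw_kh_k^r$, whereas we apply it to $\sum_kw_ku_k^r$. The sums differ by the factor $(\sum_ih_i)^r$, and by Eq. (5) the likelihood ratio does not depend on the total $\sum_i h_i$. Carrying that total both lengthens the calculation and weakens the bound. Table 1 shows what is saved.

*Table 1: Ingredients of the two proofs.*

| Quantity | Oh et al. [4] | Section 3.1 |
|---|---|---|
| Power moment | Identify a Weibull law and use its mean | Eq. (6) |
| Logarithmic moment | Use the mean of the Gumbel law | Derivative of Eq. (6) |
| Logarithm of the total noise | Identify a gamma law, use its logarithmic moment, evaluate the digamma function | Absent, since $\sum_ku_k=1$ |
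| Lower bound | Introduce auxiliary weights and optimize them | Left half of Eq. (7) |

No special function occurs in our proof of the first two inequalities in Eq. (9). The Weierstrass product serves only to recognize the constant in the statement of ReCAB.

The map $z\mapsto u$ and the uniformity of $u$ appear in Chow [6, Eq. (2.12)], building on [5], and Eq. (6) is Euler's classical beta integral. The reduction to the relative parameters $(r,w)$ parallels the usual reduction for location-scale families [8]. Our contribution is to use these facts to bound the KLD and to identify the outcome as a truncation of ReCAB.

The data processing inequality, as used by Paulus et al. [3], also gives a quick upper bound. That bound does not imply Eq. (3), because it exceeds ReCAB when the prior temperature is small (Supplement A.2).

## 4 Consequences and Examples

### 4.1 Training objective

Write $D_{fin}=L+n\sum_{j=1}^{n-1}\delta_j$ for the finite bound in Eq. (9). The KLD enters the evidence lower bound with a minus sign. Replacing it by $D_{ReCAB}$, as in ReCAB-VAE [4], therefore preserves a lower bound on the log-evidence, and replacing it by $D_{fin}$ gives a strictly better one.

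The difference $D_{ReCAB}-D_{fin}=n\sum_{j\ge n}\delta_j$ depends only on $n$ and $r$. At fixed temperatures, the two objectives thus have the same gradients.

### 4.2 Equal temperatures

For $r=1$, the product $\prod_{j=1}^{n-1}(1+1/j)$ telescopes to $n$, so

$$
D_{fin}=-\sum_{k=1}^n\log(nw_k),
\qquad
D_{ReCAB}=D_{fin}+n(\gamma+\log n-H).
$$

If $q=p$, then $w_k=1/n$ and $D_{fin}=0$, which is the exact divergence. ReCAB remains positive there, at about $0.53$ for $n=3$.

## 5 Conclusion

We have proved the relaxed categorical analytic bound of Oh, Um and Kang, together with its companion lower bound, from the moments of one beta variable. The proof exhibits ReCAB as an elementary upper bound on the KLD plus the positive tail of the Weierstrass series. Dropping the tail leaves a bound that is tighter for all parameters and exact when the posterior equals the prior.

## References

[1] E. Jang, S. Gu and B. Poole. Categorical reparameterization with Gumbel-softmax. *ICLR*, 2017. arXiv:1611.01144.

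[2] C. J. Maddison, A. Mnih and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*, 2017. arXiv:1611.00712.

[3] M. B. Paulus, D. Choi, D. Tarlow, A. Krause and C. J. Maddison. Gradient estimation with stochastic softmax tricks. *NeurIPS*, 2020. arXiv:2006.08063, Appendix D.4.

[4] S. Oh, S. Um and H.-G. Kang. ReCAB-VAE: Gumbel-softmax variational inference based on analytic divergence. arXiv:2205.04104, 2022.

[5] D. D. K. Chow. Schlömilch integrals and probability distributions on the simplex. arXiv:2201.11013, 2022.

[6] D. D. K. Chow. Properties of the Concrete distribution. arXiv:2211.01306, 2022.

[7] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[8] F. Nielsen. On the Kullback-Leibler divergence between location-scale densities. arXiv:1904.10428, 2019.

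## Supplementary Material

### A Further Remarks on the Bound

The proof in Section 3.1 does not depend on this supplement.

#### A.1 Tightness

Eq. (9) gives

$$
0<D_{ReCAB}-D_{KL}(q\,\|\,p)\le n\big(\log\Gamma(1+r)+\gamma r\big). \tag{s.1}
$$

The supplement of [4] prints this maximal gap with $-\gamma r$. That is a sign slip: the printed expression is negative at $r=1$, and subtracting the two bounds derived there gives Eq. (s.1).

The right-hand side of Eq. (s.1) is the best constant that is independent of the logits. To see this, fix $n$ and $r$, and vary $a$ so that $w\to(1,0,\dots,0)$. Then $Y\to u_1^r$, and $|\log Y|$ is dominated by the integrable variable $-r\sum_k\log u_k$. Hence $\mathbb E[\log Y]\to-rH$, and Eq. (8) gives $D_{KL}-L\to0$.

#### A.2 The data processing bound

The distributions $q$ and $p$ are the images under softmax of the laws of $(\log\alpha+g)/\lambda$ and $(\log a+g)/l$. Put $A_k=\log a_k-r\log\alpha_k$. At the point $(\log\alpha+g)/\lambda$, the log-ratio of these two Gumbel densities is

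$$
\sum_{k=1}^n\big[-\log r+(r-1)g_k-h_k-A_k+e^{A_k}h_k^r\big].
$$

Its expectation is the data processing bound. Using $x-1\ge\log x$ with $x=e^{A_k}\Gamma(1+r)$, we find that this bound satisfies

$$
\sum_{k=1}^n\big[-\log r+(r-1)\gamma-1-A_k+e^{A_k}\Gamma(1+r)\big]
\ \ge\ n\big[-\log r+(r-1)\gamma+\log\Gamma(1+r)\big]. \tag{s.2}
$$

As $l\to0$ with the other parameters fixed, the right-hand side is $n\log(1/r)+O(1)$, while $D_{ReCAB}=(n-1)\log(1/r)+O(1)$. The data processing bound therefore exceeds ReCAB for small $l$, however $a$ and $\alpha$ are rescaled.
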